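\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Stability of Weak Galerkin and Raviart--Thomas Elements\\ on Every Planar Triangulation,\\ with Application to Augmented Subspace Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Raviart--Thomas and Brezzi--Douglas--Marini elements satisfy the inf-sup condition for the Dirichlet problem on every conforming triangulation of a planar polygon. The constant is explicit and depends only on the diameter of the polygon. No condition is placed on the angles, the mesh size or the polynomial degree. The associated weak Galerkin (WG) spaces and the Crouzeix--Raviart space satisfy the Friedrichs inequality in the same generality, and the Poincar\'e inequality on convex polygons.

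On a simply connected polygon, along any sequence of triangulations with mesh size tending to zero, the lowest order WG method converges for all coefficients and sources if and only if the conforming linear elements become dense in $H^1$. For eigenvalue problems, once the coarse mesh resolves the gap after the wanted eigenvalues, the augmented subspace scheme with exact solves converges uniformly over all refinements of that mesh and all degrees. In three dimensions the stability theorem is false for every degree.
\end{abstract}

\section{Introduction}
Computing eigenpairs of an elliptic operator is usually more expensive than solving a boundary value problem for the same operator. The multilevel correction and augmented subspace methods \cite{LinXie,XieZhangOwhadi,XuXieZhang} narrow this difference. They solve only linear problems on the fine mesh, and confine the eigenvalue computation to a coarse space enlarged by a few functions. Their attraction is that the coarse space alone determines a bound for the convergence rate.

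The weak Galerkin (WG) method was introduced in \cite{WangYe} and applied to eigenvalue problems in \cite{Zhai}. Feng, Guan, Xie and Zhou \cite{FGXZ} combined it with a conforming linear coarse space. On convex domains they obtained a contraction factor $CH^2$, where the coarse mesh size $H$ need not be tied to the fine one. Their analysis assumes a shape-regular, quasi-uniform fine mesh and a fixed degree. However, meshes produced by moving nodes or by cutting elements along an interface can have angles arbitrarily close to $0$ and $\pi$. For a conforming method this does not affect the bound, because the fine space lies in $H_0^1$. For the WG method it is not even clear that the first discrete eigenvalue stays away from zero.

That question concerns some of the oldest finite elements. A lower bound for the first WG eigenvalue is equivalent to the inf-sup condition for the Raviart--Thomas (RT) or Brezzi--Douglas--Marini (BDM) element \cite{RT,BDM,BBF}. In the lowest order case it amounts to the discrete Friedrichs inequality for the Crouzeix--Raviart element \cite{CR}. The standard proofs give constants that depend on the shapes of the elements \cite{Brenner,Vohralik,CarstensenHellwig}. Shape regularity has been relaxed to the maximum angle condition \cite{AcostaDuran} and to bounds on the circumradii \cite{KobayashiTsuchiya}. The computable bounds in \cite{Ishizaka} need no angle condition on a single mesh, but require geometric information to be controlled along a family. Oswald \cite{Oswald1,Oswald2} showed that conforming and nonconforming linear elements can both diverge on distorted meshes. We know of no earlier stability bound for these mixed and nonconforming elements that is uniform over all triangulations.

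The main contribution of this paper is such a bound. Let $\Omega$ be a planar polygon of diameter $d_\Omega$, with an arbitrary conforming triangulation. We show that for every piecewise polynomial $f$ of degree $r$ there is an RT field $\sigma$ of index $r$ with
\begin{equation}\label{main}
\dv\sigma=f,\qquad \|\sigma\|_{L^2(\Omega)}^2\le \tfrac32\,d_\Omega^2\,\|f\|_{L^2(\Omega)}^2 .
\end{equation}
If $\Omega$ is convex and $f$ has mean zero, one can also require $\sigma\cdot n=0$ on $\partial\Omega$. Convexity cannot be dropped from this second statement. Three further results follow or complement \eqref{main}.
\begin{itemize}
\item On a simply connected polygon, we characterize the mesh sequences with $h\to0$ on which the lowest order WG method converges for all data. They are those on which linear elements become dense in $H^1$. If such a sequence is nested, the WG eigenvalues converge as well.
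\item For the Laplacian on a convex polygon with $\lambda_k<\lambda_{k+1}$, and a sufficiently fine shape-regular coarse mesh, the augmented subspace scheme for the first $k$ eigenpairs satisfies
\[
\big\|\bar u_{i,h}-F_{k,h}^{(\ell+1)}\bar u_{i,h}\big\|_{a,h}\le CH^2\big\|\bar u_{i,h}-F_{k,h}^{(\ell)}\bar u_{i,h}\big\|_{a,h},\qquad 1\le i\le k.
\]
Here $F_{k,h}^{(\ell)}$ projects onto the $\ell$-th iterates. One constant $C$ serves for all refinements of the coarse mesh and all degrees.
\item In three dimensions, for every degree, every tetrahedral mesh has refinements with a bounded number of elements whose first WG eigenvalue tends to zero.
\end{itemize}

The usual proof of the inf-sup condition interpolates a smooth solution of $\dv\sigma=f$, and the interpolation constant blows up on flat triangles. We work with discrete fields throughout. We establish an exact weighted identity for RT fields, in the spirit of the identity behind $H^2$ regularity on convex domains \cite[Chapter 3]{Grisvard}. In it, the geometry of the mesh is concentrated in one angular integral at each vertex. After adding a suitable divergence-free field, Wirtinger's inequality makes all these integrals nonnegative. The linear system that selects this field is the one underlying Floater's mean value coordinates \cite{Floater}.

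Section \ref{S2} recalls the WG discretization. Section \ref{S3} proves \eqref{main} and the convergence criterion, and Section \ref{S4} treats the augmented subspace method. Section \ref{S5} specializes to the Laplacian and gives the three-dimensional counterexample. The last section lists some open questions.

\section{WG discretization on arbitrary triangulations}\label{S2}
Except in Section \ref{S52}, $\Omega\subset\mathbb R^2$ is a bounded polygonal Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with a subscript for other sets. The diameter of a set $D$ is $d_D$. The coefficient $A$ is a measurable symmetric matrix field with $\alpha I\le A\le\beta I$, where $\alpha>0$.

The eigenvalue problem is to find $\lambda$ and $0\ne u\in H_0^1(\Omega)$ with
\[
a(u,v):=(A\nabla u,\nabla v)=\lambda(u,v),\qquad \forall v\in H_0^1(\Omega).
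\]
Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, and we put $\|v\|_a^2=a(v,v)$. The solution operator $T$, defined by $a(Tf,v)=(f,v)$, has eigenvalues $\mu_k=1/\lambda_k$.

A \emph{triangulation} $\mathcal T_h$ is a finite set of nondegenerate closed triangles with union $\overline\Omega$, any two of which meet in a common edge, in a common vertex, or not at all. Nothing else is assumed. The largest element diameter is $h$.

Fix $r\ge0$, and let $M_h$ be the space of piecewise polynomials of degree at most $r$. As in \cite{WangYe,FGXZ}, we consider the two choices
\[
s=r,\quad G(K)=[\mathcal P_r(K)]^2+x\mathcal P_r(K),\qquad\text{or}\qquad s=r+1,\quad G(K)=[\mathcal P_{r+1}(K)]^2 .
\]
Let $X_h=\{\tau\in H(\dv,\Omega):\tau|_K\in G(K)\text{ for all }K\}$. This is the space $RT_r(\mathcal T_h)$ in the first case and the BDM space in the second. In both cases $RT_r(\mathcal T_h)\subset X_h$.

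The WG space $V_h$ consists of the pairs $v=\{v_0,v_b\}$ such that $v_0\in M_h$, $v_b\in\mathcal P_s(e)$ on each edge $e$, and $v_b=0$ on $\partial\Omega$. The weak gradient $\nabla_wv|_K\in G(K)$ is defined by
\begin{equation}\label{wgrad}
(\nabla_wv,q)_K=-(v_0,\dv q)_K+\langle v_b,q\cdot n\rangle_{\partial K},\qquad\forall q\in G(K).
\end{equation}
Summing over the elements gives
\begin{equation}\label{ibp}
(\nabla_wv,\tau)=-(v_0,\dv\tau),\qquad\forall v\in V_h,\ \tau\in X_h.
\end{equation}
Let $Q_h=\{Q_0,Q_b\}$ and $\mathbb Q_h$ be the local $L^2$ projections onto $V_h$ and onto the spaces $G(K)$. Put
\[
a_h(u,v)=(A\nabla_wu,\nabla_wv),\qquad b_h(u,v)=(u_0,v_0),
\]
with associated seminorms $\|\cdot\|_{a,h}$ and $\|\cdot\|_{b,h}$. We use two algebraic facts from \cite[Section 5]{WangYe}, which hold on any mesh. First, $\nabla_wv$ vanishes on $K$ only if $v_0$ and $v_b$ equal the same constant there, so $\|\cdot\|_{a,h}$ is a norm. Second,
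\begin{equation}\label{commute}
\nabla_wQ_hu=\mathbb Q_h\nabla u,\qquad\forall u\in H_0^1(\Omega).
\end{equation}

The WG eigenvalue problem is to find $\bar\lambda_h$ and $\bar u_h\in V_h$ with $\|\bar u_h\|_{a,h}=1$ and
\begin{equation}\label{wgevp}
a_h(\bar u_h,v)=\bar\lambda_hb_h(\bar u_h,v),\qquad\forall v\in V_h.
\end{equation}
Define $T_h:L^2(\Omega)\to V_h$ by $a_h(T_hf,v)=(f,v_0)$, and put $T_h^0f=(T_hf)_0$. The operator $T_h^0$ is symmetric and nonnegative, with kernel $M_h^\perp$. Hence \eqref{wgevp} has $N_h=\dim M_h$ eigenpairs $(\bar\lambda_{k,h},\bar u_{k,h})$, which we order increasingly. The numbers $\bar\mu_{k,h}=1/\bar\lambda_{k,h}$ are the positive eigenvalues of $T_h^0$. We set $\bar\mu_{k,h}=0$ for $k>N_h$.

Finally, testing the equation for $T_hf$ with $\{v_0,0\}$ and with $\{0,v_b\}$, and using \eqref{wgrad}, shows that the discrete flux satisfies
\begin{equation}\label{flux}
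p_h:=-\mathbb Q_h(A\nabla_wT_hf)\in X_h,\qquad \dv p_h=Q_0f.
\end{equation}

\section{Mesh independent stability and error estimates}\label{S3}
We begin with lowest order fields on a convex polygon $D$. Let $\mathcal T$ be a triangulation of $D$ with vertex set $\mathcal N$. Let $RT_0^0(\mathcal T)$ consist of the fields in $RT_0(\mathcal T)$ with $\sigma\cdot n=0$ on $\partial D$. On each element such a field has the form
\begin{equation}\label{local}
\sigma=c_K+\tfrac12f x,\qquad c_K\in\mathbb R^2,\quad f=\dv\sigma\ \text{constant on }K.
\end{equation}
Write $a\times b=a_1b_2-a_2b_1$, $e_\theta=(\cos\theta,\sin\theta)$ and $\curl\psi=(\partial_2\psi,-\partial_1\psi)$.

For $z\in\mathcal N$, let $\Theta_z$ be the set of angles $\theta$ for which $e_\theta$ points from $z$ into $\overline D$. It is the whole circle for an interior vertex, and an interval of length at most $\pi$ for a boundary vertex. For $\sigma\in RT_0^0(\mathcal T)$ define
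\[
g_z(\theta)=\sigma|_K(z)\times e_\theta\qquad\text{if $e_\theta$ points from $z$ into $K$.}
\]
When $e_\theta$ points along an edge, this is the normal component of $\sigma$ on that edge. Thus $g_z$ is well defined, continuous and piecewise smooth. At a boundary vertex it vanishes at both ends of $\Theta_z$. Set
\[
E_z(\sigma)=\int_{\Theta_z}\big(g_z'(\theta)^2-g_z(\theta)^2\big)\,d\theta .
\]

\begin{lemma}\label{Lidentity}
Let $\sigma\in RT_0^0(\mathcal T)$, $f=\dv\sigma$ and $\phi\in C^2(\overline D)$. Then
\begin{equation}\label{identity}
\sum_{z\in\mathcal N}\phi(z)E_z(\sigma)=\int_D\Big(\sigma^T(\nabla^2\phi)\,\sigma+2f\,\sigma\cdot\nabla\phi+\tfrac12\phi f^2\Big)\,dx .
\end{equation}
\end{lemma}
\begin{proof}
Fix an element $K$. Let $t$ be the counterclockwise unit tangent of $\partial K$ and $n$ the outer normal. On each edge put $\sigma_t=\sigma\cdot t$ and $\sigma_n=\sigma\cdot n=\sigma\times t$, with values taken from $K$.

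On the angle of $K$ at a vertex $z$ we have $g_z'=\sigma|_K(z)\cdot e_\theta$ and $g_z''=-g_z$. Therefore $g_z'^2-g_z^2=(g_zg_z')'$. The angle runs from the direction $t$ of the edge leaving $z$ to the direction $-t$ of the edge arriving at $z$. The product $g_zg_z'$ is unchanged when $e_\theta$ is replaced by $-e_\theta$. So the contribution of $K$ to $E_z(\sigma)$ is the value of $\sigma_n\sigma_t$ at $z$ on the arriving edge, minus its value at $z$ on the leaving edge. Multiplying by $\phi(z)$ and regrouping by edges, we obtain
\begin{equation}\label{edges}
\sum_{z\in\mathcal N}\phi(z)E_z(\sigma)=\sum_K\sum_{e\subset\partial K}\int_e\partial_t(\phi\,\sigma_n\sigma_t)\,ds .
\end{equation}

By \eqref{local}, $\partial_t\sigma_n=0$ and $\partial_t\sigma_t=f/2$ on each edge. Hence
\[
\partial_t(\phi\,\sigma_n\sigma_t)=\sigma_n\big(\sigma_t\partial_t\phi+\tfrac12\phi f\big)=\sigma_n\big(\sigma\cdot\nabla\phi+\tfrac12\phi f\big)-\sigma_n^2\,\partial_n\phi .
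\]
The last term vanishes on boundary edges. On an interior edge, $\sigma_n^2$ is the same from both sides while $\partial_n\phi$ changes sign. Thus this term drops out of \eqref{edges}.

To the remaining term we apply the divergence theorem on $K$. Since $\nabla\sigma=\frac12fI$ there,
\[
\dv\Big(\sigma\big(\sigma\cdot\nabla\phi+\tfrac12\phi f\big)\Big)
=f\big(\sigma\cdot\nabla\phi+\tfrac12\phi f\big)+\sigma^T(\nabla^2\phi)\sigma+\tfrac12f\,\sigma\cdot\nabla\phi+\tfrac12f\,\sigma\cdot\nabla\phi .
\]
This is the integrand in \eqref{identity}.
\end{proof}

\begin{lemma}\label{Lgauge}
Let the convex polygon $D$ lie in the disc $\{|x|\le R\}$. Let $f$ be piecewise constant on $\mathcal T$ with $\int_Df=0$. Then there is $\sigma\in RT_0^0(\mathcal T)$ with $\dv\sigma=f$ and $\|\sigma\|_D\le2R\|f\|_D$.
\end{lemma}
\begin{proof}
The dual graph of $\mathcal T$ is connected. Assigning edge fluxes along a spanning tree gives some $\sigma_*\in RT_0^0(\mathcal T)$ with $\dv\sigma_*=f$. We seek $\sigma=\sigma_*+\curl\psi$, with $\psi$ continuous, piecewise linear and zero on $\partial D$, such that
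\begin{equation}\label{gauge}
\int_0^{2\pi}g_z(\theta)\,d\theta=0\qquad\text{at every interior vertex }z.
\end{equation}
Every such $\sigma$ lies in $RT_0^0(\mathcal T)$ and has divergence $f$.

The conditions \eqref{gauge} form a square linear system for the interior nodal values of $\psi$. Since $\curl\psi\times e_\theta=\nabla\psi\cdot e_\theta$, the homogeneous system says that the one-sided directional derivatives of $\psi$ have mean zero at each interior vertex. Suppose that such a $\psi$ has a positive maximum, attained at an interior vertex. The directional derivatives there are nonpositive, so they all vanish, and the maximum is also attained at every neighboring vertex. Repeating the argument leads to the boundary, which is a contradiction. The same applies to $-\psi$. Hence $\psi=0$, and \eqref{gauge} is solvable.

For the resulting field, $E_z(\sigma)\ge0$ at every vertex. At an interior vertex this is Wirtinger's inequality for a $2\pi$-periodic function of mean zero. At a boundary vertex it is Wirtinger's inequality for a function that vanishes at both ends of an interval of length at most $\pi$.

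Now take $\phi=R^2-|x|^2\ge0$ in \eqref{identity}. This gives
\[
\int_D\big(|\sigma|^2+2f\,x\cdot\sigma\big)\,dx\le\frac14\int_D(R^2-|x|^2)f^2\,dx .
\]
Completing the square,
\[
\|\sigma+fx\|_D^2\le\frac14\int_D(R^2+3|x|^2)f^2\,dx\le R^2\|f\|_D^2 .
\]
Since $\|fx\|_D\le R\|f\|_D$, the lemma follows.
\end{proof}

Higher degrees are handled element by element. We use the differential operator whose eigenfunctions are the orthogonal polynomials on a simplex; see \cite{BraessSchwab}.

\begin{lemma}\label{Lbubble}
Let $K$ be a triangle and let $f\in\mathcal P_r(K)$ have mean zero. Then there is $\sigma\in[\mathcal P_r(K)]^2+x\mathcal P_r(K)$ with $\sigma\cdot n=0$ on $\partial K$, $\dv\sigma=f$ and $\|\sigma\|_K^2\le\frac1{12}d_K^2\|f\|_K^2$.
\end{lemma}
\begin{proof}
Let $z_i$ be the vertices of $K$ and $\xi_i$ the barycentric coordinates. Define
\[
B(x)=\sum_{i=1}^3\xi_i(x)(z_i-x)(z_i-x)^T=\sum_{i=1}^3\xi_i(x)z_iz_i^T-xx^T .
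\]
The first expression shows that $Bn=0$ on $\partial K$. It also shows that $B(x)$ is the covariance matrix of a probability measure on the vertices. A random variable with values in an interval of length $d_K$ has variance at most $d_K^2/4$, so $0\le B\le\frac14d_K^2I$. The second expression shows that $B\nabla q\in[\mathcal P_r]^2+x\mathcal P_r$ for $q\in\mathcal P_r$.

The operator $\mathcal Lq=-\dv(B\nabla q)$ maps $\mathcal P_r$ to itself and is symmetric in $L^2(K)$. If $q$ is homogeneous of degree $j$, then $\mathcal Lq$ equals $j(j+2)q$ plus terms of lower degree. So the kernel of $\mathcal L$ consists of the constants, and all other eigenvalues are at least $3$.

Solve $\mathcal Lq=f$ with $q$ of mean zero, and put $\sigma=-B\nabla q$. Then
\[
\|\sigma\|_K^2\le\tfrac14d_K^2(B\nabla q,\nabla q)_K=\tfrac14d_K^2(f,q)_K\le\tfrac1{12}d_K^2\|f\|_K^2. \qedhere
\]
\end{proof}

We can now prove the main result.

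\begin{theorem}\label{Tmain}
Let $\mathcal T_h$ be any triangulation of $\Omega$, let $r\ge0$, and let $f\in M_h$. Then there is $\sigma\in RT_r(\mathcal T_h)$, with constant normal component on each edge, such that
\[
\dv\sigma=f,\qquad\|\sigma\|^2\le\tfrac32\,d_\Omega^2\,\|f\|^2 .
\]
If $\Omega$ is convex and $\int_\Omega f=0$, then $\sigma$ can be chosen with $\sigma\cdot n=0$ on $\partial\Omega$.
\end{theorem}
\begin{proof}
Let $D$ be the convex hull of $\Omega$. By Jung's theorem we may choose the origin so that $D$ lies in the disc of radius $R=d_\Omega/\sqrt3$.

Add noncrossing segments between vertices of $\mathcal T_h$ for as long as this is possible. A maximal plane straight-line graph triangulates the convex hull of its vertices. We thus obtain a triangulation of $D$ that contains $\mathcal T_h$. The shapes of the added triangles are irrelevant.

Write $f=f_0+f_1+f_2$, where $f_0$ is the mean of $f$ over $\Omega$ and $f_0+f_1$ is its elementwise mean. The three terms are orthogonal in $L^2(\Omega)$. Extend $f_1$ by zero to $D$, apply Lemma \ref{Lgauge}, and let $\sigma_1$ be the restriction of the resulting field to $\Omega$. Apply Lemma \ref{Lbubble} to $f_2$ on each element to obtain $\sigma_2$. Then $\sigma=\frac12f_0x+\sigma_1+\sigma_2$ has divergence $f$ and constant normal components on the edges, and
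\[
\|\sigma\|\le d_\Omega\Big(\frac{\|f_0\|}{\sqrt{12}}+\frac{2\|f_1\|}{\sqrt3}+\frac{\|f_2\|}{\sqrt{12}}\Big)\le d_\Omega\Big(\frac1{12}+\frac43+\frac1{12}\Big)^{1/2}\|f\| .
\]
If $\Omega=D$ and $f_0=0$, the normal trace of $\sigma$ vanishes.
\end{proof}

\begin{corollary}\label{Cpoincare}
Let $\mathcal T_h$ be any triangulation of $\Omega$, and let $D$ be any convex union of its elements. Denote the mean over $D$ by $\langle\cdot\rangle_D$.
\begin{enumerate}
\item[(i)] The RT and BDM elements of every degree satisfy
\[
\inf_{0\ne f\in M_h}\ \sup_{0\ne\tau\in X_h}\frac{(\dv\tau,f)}{\|\tau\|_{H(\dv)}\|f\|}\ge\big(1+\tfrac32d_\Omega^2\big)^{-1/2}.
\]
\item[(ii)] Every $v\in V_h$ satisfies
\begin{equation}\label{poincare}
\|v_0\|^2\le\tfrac32d_\Omega^2\|\nabla_wv\|^2,\qquad\|v_0-\langle v_0\rangle_D\|_D^2\le\tfrac32d_D^2\|\nabla_wv\|_D^2 .
\end{equation}
In particular, $\bar\lambda_{1,h}\ge2\alpha/(3d_\Omega^2)$.
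\item[(iii)] Let $v$ be piecewise $H^1$, with elementwise gradient $\nabla_hv$, and let its jump have mean zero on every interior edge. Then $\|v-\langle v\rangle_D\|_D^2\le\frac32d_D^2\|\nabla_hv\|_D^2$. If $v$ also has mean zero on every boundary edge, then $\|v\|^2\le\frac32d_\Omega^2\|\nabla_hv\|^2$. This covers the Crouzeix--Raviart functions.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\tau=\sigma$ from Theorem \ref{Tmain}.

For (ii), take $f=v_0$. By \eqref{ibp}, $\|v_0\|^2=-(\nabla_wv,\sigma)\le\|\nabla_wv\|\,\|\sigma\|$, which gives the first inequality. For the second, apply the theorem on $D$ to $v_0-\langle v_0\rangle_D$, and extend the field by zero.

For (iii), the normal components of these fields are constant on edges, so $(\nabla_hv,\sigma)=-(v,\dv\sigma)$. The argument for (ii) gives both inequalities with $Q_0v$ in place of $v$ on the left. Now let $r\to\infty$.
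\end{proof}

\begin{remark}
Convexity is necessary for the last statement of Theorem \ref{Tmain}. For $r=0$ that statement fails, whatever the constant, on every nonconvex simply connected polygon.

To see this, put a reentrant corner $z$ at the origin. Choose the axes so that the exterior sector at $z$ lies strictly above the $x_1$-axis and no other corner lies on this axis. The axis first meets the boundary, to the left and to the right of $z$, on two transversal sides. Let $K_\varepsilon$ be the triangle spanned by $z$ and the points of these sides at height $-\varepsilon$. For small $\varepsilon$, its edges cut off three components of $\Omega\setminus K_\varepsilon$, whose areas are bounded below.

Let $\Omega_\pm$ be the components adjacent to the two slanted edges. Put $f=\pm1/|\Omega_\pm|$ on $\Omega_\pm$ and $f=0$ elsewhere. Take any triangulation that contains $K_\varepsilon$, and any $\sigma\in RT_0^0$ with $\dv\sigma=f$. On $K_\varepsilon$ this field is constant. It has zero flux through the horizontal edge and unit flux through the slanted ones. Hence $|\sigma|=1/\varepsilon$ there, and $\|\sigma\|^2\ge c/\varepsilon$ while $\|f\|$ stays bounded.
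\end{remark}

Stability yields an estimate of C\'ea type on every triangulation.

\begin{theorem}\label{Tcea}
Let $f\in L^2(\Omega)$, $u=Tf$, $p=-A\nabla u$ and $e=T_hf-Q_hu$. Put $c_\Omega=\sqrt{3/2}\,d_\Omega$. Then $\|e_0\|\le c_\Omega\|\nabla_we\|$ and
\[
\alpha\|\nabla_we\|\le\beta\|\nabla u-\mathbb Q_h\nabla u\|+\inf_{\tau\in X_h}\big(\|p-\tau\|+c_\Omega\|\dv(p-\tau)\|\big).
\]
\end{theorem}
\begin{proof}
We have $\dv p=f$. For $\tau\in X_h$, \eqref{ibp} and \eqref{commute} give
\begin{align*}
a_h(e,e)&=(f,e_0)-(A\mathbb Q_h\nabla u,\nabla_we)\\
&=(\dv(p-\tau),e_0)+(p-\tau,\nabla_we)+\big(A(\nabla u-\mathbb Q_h\nabla u),\nabla_we\big).
\end{align*}
Both claims follow from \eqref{poincare}.
\end{proof}

Stability alone does not give convergence, since the discrete spaces must also approximate. The next theorem identifies exactly what is needed. Objects belonging to the mesh $\mathcal T_n$ carry the index $n$ in place of $h$.

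\begin{theorem}\label{Tiff}
Let $\Omega$ be simply connected, and let $\mathcal T_n$ be any triangulations with mesh sizes $h_n\to0$. Let $L_n$ be the space of continuous piecewise linear functions on $\mathcal T_n$, without boundary conditions. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every $\psi\in H^1(\Omega)$, the $H^1$ distance from $\psi$ to $L_n$ tends to zero.
\item[(b)] For every $p\in H(\dv,\Omega)$, the $H(\dv)$ distance from $p$ to $RT_0(\mathcal T_n)$ tends to zero.
\item[(c)] The WG method with $r=s=0$ satisfies $\nabla_wT_nf\to\nabla Tf$ in $L^2$, for every $f\in L^2(\Omega)$ and every symmetric, bounded, uniformly positive definite $A$.
\end{enumerate}
If they hold, then $\nabla_wT_nf\to\nabla Tf$ and $T_n^0f\to Tf$ for any choice of the WG spaces of Section \ref{S2}. If, in addition, the meshes are nested, then $\|T_n^0-T\|_{L^2\to L^2}\to0$. In that case $\bar\lambda_{k,n}\to\lambda_k$ for every $k$.
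\end{theorem}
\begin{proof}
Let $Y$ be the set of fields $p$ for which the distance in (b) tends to zero. It is a closed subspace of $H(\dv,\Omega)$.

\emph{(a) implies (b).} We use Whitney's product formula \cite{Whitney}. If $\chi,\psi\in L_n$, then $\chi\curl\psi-\psi\curl\chi$ belongs to $RT_0(\mathcal T_n)$. Indeed, its normal component $\chi\partial_t\psi-\psi\partial_t\chi$ is continuous across edges, and on each element it equals a constant vector plus $(\nabla\chi\times\nabla\psi)x$. Therefore the operator
\[
\mathcal B(\psi_0,\psi_1,\psi_2)=\curl\psi_0+\sum_{i=1}^2\big(\psi_i\curl x_i-x_i\curl\psi_i\big)
\]
maps $L_n^3$ into $RT_0(\mathcal T_n)$. The divergence of this field is $2\sum_i\nabla\psi_i\times\nabla x_i$, so $\mathcal B$ is bounded from $H^1(\Omega)^3$ to $H(\dv,\Omega)$. By (a), its range lies in $Y$.

The choice $\psi_0=x_1\psi_1+x_2\psi_2$ gives $\mathcal B(\psi_0,\psi_1,\psi_2)=2(\psi_2,-\psi_1)$. Thus $Y$ contains $H^1(\Omega)^2$, which is dense in $H(\dv,\Omega)$.

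\emph{(b) implies (a).} Given $\psi$, choose $\tau_n\in RT_0(\mathcal T_n)$ converging to $\curl\psi$ in $H(\dv)$. Theorem \ref{Tmain} gives $\sigma_n\in RT_0(\mathcal T_n)$ with $\dv\sigma_n=\dv\tau_n$ and $\|\sigma_n\|\to0$. The field $\tau_n-\sigma_n$ is divergence free and piecewise constant. As $\Omega$ is simply connected, it equals $\curl\psi_n$ for some $\psi_n\in L_n$. After adjusting constants, $\psi_n\to\psi$ in $H^1$.

\emph{(b) implies (c).} Since $h_n\to0$, the projections $Q_0$ and $\mathbb Q_n$ converge strongly to the identity. Also $RT_0(\mathcal T_n)\subset X_n$. Theorem \ref{Tcea} now gives $\nabla_wT_nf\to\nabla Tf$ and $T_n^0f\to Tf$, for any choice of the WG spaces.

\emph{(c) implies (b).} By (c) and \eqref{flux}, $Y$ contains the flux $-A\nabla Tf$ for every $A$ and $f$. Any continuous functional on $H(\dv,\Omega)$ has the form $p\mapsto(g,p)+(w,\dv p)$ with $g$ and $w$ in $L^2$. Suppose that it vanishes on $Y$.

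Take $A=\chi I$ with $\chi$ affine and positive on $\overline\Omega$. Then $\chi\nabla u\in Y$ for all $u\in C_c^\infty(\Omega)$, so $\dv(\chi(g-\nabla w))=0$ in the sense of distributions. By linearity this holds for $\chi=1,x_1,x_2$. Hence $g=\nabla w$, and $w\in H^1(\Omega)$.

Next take $A=I$. Then $(\nabla w,\nabla Tf)=(w,f)$ for all $f$. The left side equals $(\tilde w,f)$, where $\tilde w$ is the Ritz projection of $w$ onto $H_0^1(\Omega)$. So $w=\tilde w\in H_0^1(\Omega)$, and the functional is zero. Thus $Y=H(\dv,\Omega)$.

\emph{Nested meshes.} Let $\Pi_m$ be the $L^2$ projection onto the piecewise constants on $\mathcal T_m$. The first inequality in \eqref{poincare} gives $\|\nabla_wT_nf\|\le\alpha^{-1}c_\Omega\|f\|$. For $n\ge m$, apply the second inequality on each element of $\mathcal T_m$. This yields $\|(I-\Pi_m)T_n^0\|\le Ch_m$, with $C$ independent of $m$ and $n$. The same bound holds for the strong limit $T$. By symmetry of the operators,
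\[
\|T_n^0-T\|\le2Ch_m+\|(T_n^0-T)\Pi_m\| .
\]
The last term tends to zero as $n\to\infty$, because $\Pi_m$ has finite rank. Letting $m\to\infty$ proves norm convergence. Convergence of the eigenvalues follows from the min-max principle.
\end{proof}

\section{Augmented subspace method and its uniform error estimates}\label{S4}
Let $\mathcal T_H$ be a triangulation of $\Omega$ with mesh size $H$, and let $W_H\subset H_0^1(\Omega)$ be its linear finite element space. The fine mesh $\mathcal T_h$ is any triangulation that refines $\mathcal T_H$, and the degree $r$ is arbitrary. We embed $W_H$ in $V_h$ through $Q_h$. By \eqref{commute}, $\nabla_wQ_hw=\nabla w$ for $w\in W_H$.

We measure the coarse mesh by a hypercircle constant, as in \cite{LiuOishi}:
\[
\kappa_H=\max_{f_H}\ \min\Big\{\|A^{1/2}\nabla w+A^{-1/2}\tau_H\|:\ w\in W_H,\ \tau_H\in RT_0(\mathcal T_H),\ \dv\tau_H=f_H\Big\}.
\]
The maximum is over the piecewise constants on $\mathcal T_H$ with $\|f_H\|=1$. Put
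\begin{equation}\label{eta}
\eta_H^2=\kappa_H^2+\frac{3H^2}{2\alpha}.
\end{equation}
This number depends only on $A$ and $\mathcal T_H$. The next lemma shows that it bounds the quantity
\[
\eta_a(W_H)=\sup_{\|f\|=1}\ \min_{w\in W_H}\|T_hf-Q_hw\|_{a,h},
\]
which governs the estimates in \cite{FGXZ}.

\begin{lemma}\label{Leta}
For every refinement $\mathcal T_h$ and every degree, $\eta_a(W_H)\le\eta_H$.
\end{lemma}
\begin{proof}
Let $f_H$ be the elementwise mean of $f$ on $\mathcal T_H$. Let $w$ and $\tau_H$ be minimizers for $f_H$ in the definition of $\kappa_H$.

Each coarse element is convex, and $Q_0f-f_H$ has mean zero on it. Applying Theorem \ref{Tmain} on each coarse element gives $\sigma\in X_h$ with
\[
\dv\sigma=Q_0f-f_H,\qquad\|\sigma\|^2\le\tfrac32H^2\|f-f_H\|^2 .
\]
Since the meshes are nested, $\tau_H\in X_h$. For $v=T_hf-Q_hw$, identity \eqref{ibp} yields
\begin{align*}
\|v\|_{a,h}^2&=(Q_0f,v_0)-(A\nabla w,\nabla_wv)=-(\tau_H+A\nabla w+\sigma,\nabla_wv)\\
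&\le\Big(\kappa_H\|f_H\|+\sqrt{\tfrac3{2\alpha}}\,H\|f-f_H\|\Big)\|v\|_{a,h}\le\eta_H\|f\|\,\|v\|_{a,h}. \qedhere
\end{align*}
\end{proof}

For a subspace $S$ with $Q_hW_H\subset S\subset V_h$, let $P_S$ be the $a_h$-orthogonal projection onto $S$, and put $T_S^0f=(P_ST_hf)_0$. Then
\begin{equation}\label{defect}
\big((T_h^0-T_S^0)f,g\big)=a_h\big((I-P_S)T_hf,(I-P_S)T_hg\big).
\end{equation}
Consequently, in the order of symmetric operators on $L^2(\Omega)$,
\begin{equation}\label{order}
0\le T_h^0-T_S^0\le\eta_a(W_H)^2\le\eta_H^2 .
\end{equation}
We first use this to control the whole discrete spectrum.

\begin{theorem}\label{Teig}
For every refinement $\mathcal T_h$ of $\mathcal T_H$, every degree and every $k\ge1$,
\[
|\bar\mu_{k,h}-\mu_k|\le\eta_H^2 .
\]
\end{theorem}
\begin{proof}
Let $T_H$ be the Galerkin solution operator in $W_H$, and put $\rho=H^2/(\pi^2\alpha)$. We use the Payne--Weinberger inequality $\|v-\langle v\rangle_K\|_K\le\pi^{-1}d_K\|\nabla v\|_K$ for convex $K$ \cite{PW}.

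With $f_H,w,\tau_H$ as in the last proof and $v=Tf-w$, we have
\[
\|v\|_a^2=-(\tau_H+A\nabla w,\nabla v)+(f-f_H,v)\le(\kappa_H^2+\rho)^{1/2}\|f\|\,\|v\|_a .
\]
Since $((T-T_H)f,f)=\|(T-T_H)f\|_a^2$, this gives $0\le T-T_H\le\kappa_H^2+\rho$, as in \cite{LiuOishi}.

For $S=Q_hW_H$ one has $T_S^0=Q_0T_HQ_0$. Together with \eqref{order}, this shows
\[
-(\kappa_H^2+\rho)\le T_h^0-Q_0TQ_0\le\eta_H^2 .
\]
The operators $Q_0TQ_0$ and $T^{1/2}Q_0T^{1/2}$ have the same nonzero eigenvalues. Moreover $0\le T-T^{1/2}Q_0T^{1/2}\le\rho$, because $\|(I-Q_0)T^{1/2}f\|^2\le\rho\|T^{1/2}f\|_a^2=\rho\|f\|^2$. The min-max principle now gives
\[
\mu_k-\kappa_H^2-2\rho\le\bar\mu_{k,h}\le\mu_k+\eta_H^2,
\]
and $\kappa_H^2+2\rho\le\eta_H^2$.
\end{proof}

We now consider the iteration of \cite[Algorithm 1]{FGXZ}, with all subproblems solved exactly.

\medskip
\noindent\textbf{Algorithm 1} (first $k$ eigenpairs). Choose any $\widehat u_{1,h}^{(1)},\dots,\widehat u_{k,h}^{(1)}\in V_h$. For $\ell=1,2,\dots$, do the following.
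\begin{enumerate}
\item In the space $V_{H,h}^{(\ell)}=Q_hW_H+\operatorname{span}\{\widehat u_{1,h}^{(\ell)},\dots,\widehat u_{k,h}^{(\ell)}\}$, compute the $k$ smallest Ritz pairs $(\lambda_{i,h}^{(\ell)},u_{i,h}^{(\ell)})$ of \eqref{wgevp}.
\item For $1\le i\le k$, find $\widehat u_{i,h}^{(\ell+1)}\in V_h$ with $a_h(\widehat u_{i,h}^{(\ell+1)},v)=\lambda_{i,h}^{(\ell)}b_h(u_{i,h}^{(\ell)},v)$ for all $v\in V_h$.
\end{enumerate}

Let $U^{(\ell)}$ be the span of $u_{1,h}^{(\ell)},\dots,u_{k,h}^{(\ell)}$, and let $F_{k,h}^{(\ell)}$ be the $a_h$-orthogonal projection onto it. The next estimate has the form of \cite[Theorem 3.1]{FGXZ}. What is new is that none of its constants involves the fine space. We include a short proof by a residual argument of Davis--Kahan type \cite{DK}.

\begin{theorem}\label{Taug}
Assume that $\mu_k-\mu_{k+1}>3\eta_H^2$. For $1\le i\le k$ put
\[
\delta_i=\mu_i-\mu_{k+1}-2\eta_H^2,\qquad\gamma_i=\eta_H^2/\delta_i<1 .
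\]
Then, for every refinement $\mathcal T_h$, every degree and every starting choice, Algorithm 1 is well defined. For all $\ell,m\ge1$ it satisfies
\begin{align}
\dist_{b,h}(\bar u_{i,h},U^{(\ell+1)})&\le\gamma_i\,\dist_{b,h}(\bar u_{i,h},U^{(\ell)}),\label{rateb}\\
\big\|\bar u_{i,h}-F_{k,h}^{(\ell+m)}\bar u_{i,h}\big\|_{a,h}&\le\Big(1+\frac{\mu_k\eta_H^2}{\delta_i^2}\Big)^{1/2}\gamma_i^m\,\big\|\bar u_{i,h}-F_{k,h}^{(\ell)}\bar u_{i,h}\big\|_{a,h}.\label{ratea}
\end{align}
\end{theorem}
\begin{proof}
For $S=V_{H,h}^{(\ell)}$ write $P_\ell=P_S$, $R_\ell=T_S^0$ and $D_\ell=T_h^0-R_\ell$. A Ritz pair satisfies $u=\lambda P_\ell T_hu_0$. Hence the Ritz pairs correspond to the eigenpairs $(1/\lambda,u_0)$ of $R_\ell$ with positive eigenvalue. By \eqref{order} and Theorem \ref{Teig}, the $k$-th eigenvalue of $R_\ell$ is at least $\mu_k-2\eta_H^2>0$. So Step 1 is well defined.

Let $\pi_\ell$ be the $L^2$ projection onto the interior components of $U^{(\ell)}$. It commutes with $R_\ell$. On the range of $I-\pi_\ell$ we have $R_\ell\le\bar\mu_{k+1,h}$. Theorem \ref{Teig} also gives $\bar\mu_{k+1,h}\le\mu_k$ and $\bar\mu_{i,h}-\bar\mu_{k+1,h}\ge\delta_i$.

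Put
\[
y=(\bar u_{i,h})_0,\qquad e_\ell=\|(I-\pi_\ell)y\|,\qquad t_\ell=(D_\ell y,y)^{1/2}.
\]
Apply $I-\pi_\ell$ to the identity $(\bar\mu_{i,h}-R_\ell)y=D_\ell y$. With \eqref{order}, this gives
\begin{equation}\label{res}
\delta_ie_\ell\le\|D_\ell y\|\le\eta_Ht_\ell .
\end{equation}
By Step 2, the range of $T_h\pi_\ell$ lies in $V_{H,h}^{(\ell+1)}$. Thus $D_{\ell+1}\pi_\ell=0$ by \eqref{defect}, and therefore $t_{\ell+1}\le\eta_He_\ell$. Combining this with \eqref{res}, we get
\[
e_{\ell+1}\le\gamma_ie_\ell,\qquad t_{\ell+1}\le\gamma_it_\ell .
\]
The first inequality is \eqref{rateb}.

For \eqref{ratea}, note that $T_hy=\bar\mu_{i,h}\bar u_{i,h}$, that $t_\ell=\|(I-P_\ell)T_hy\|_{a,h}$, and that $P_\ell T_h\pi_\ell y\in U^{(\ell)}$. Hence
\begin{align*}
t_\ell^2&\le\bar\mu_{i,h}^2\big\|\bar u_{i,h}-F_{k,h}^{(\ell)}\bar u_{i,h}\big\|_{a,h}^2\le\|T_hy-P_\ell T_h\pi_\ell y\|_{a,h}^2\\
&=t_\ell^2+\big(R_\ell(I-\pi_\ell)y,(I-\pi_\ell)y\big)\le t_\ell^2+\mu_ke_\ell^2\le\Big(1+\frac{\mu_k\eta_H^2}{\delta_i^2}\Big)t_\ell^2 .
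\end{align*}
Since $t_{\ell+m}\le\gamma_i^mt_\ell$, estimate \eqref{ratea} follows.
\end{proof}

\section{Applications to the Laplace eigenvalue problem}\label{S5}
In this section $A=I$. We first make the planar rates explicit in $H$, and then show that the underlying stability fails in space.

\subsection{Arbitrary refinements in two dimensions}
Let $\Omega$ be convex, so that $|Tf|_{H^2}\le\|f\|$ \cite{Grisvard}. In the definition of $\kappa_H$, take $w$ to be the nodal interpolant of $Tf_H$ and $\tau_H$ the RT interpolant of $-\nabla Tf_H$. The standard interpolation estimates \cite{BBF} and \eqref{eta} give $\eta_H^2\le C_1H^2$. The constant $C_1$ depends only on the smallest angle of the \emph{coarse} mesh. Theorems \ref{Teig} and \ref{Taug} then yield the following result.

\begin{corollary}
Let $\Omega$ be a convex polygon. For every refinement of $\mathcal T_H$ and every degree,
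\[
\Big|\frac1{\bar\lambda_{j,h}}-\frac1{\lambda_j}\Big|\le C_1H^2,\qquad1\le j\le N_h.
\]
If $\delta=\mu_k-\mu_{k+1}\ge4C_1H^2$, then for $1\le i\le k$ and $\ell\ge1$,
\[
\big\|\bar u_{i,h}-F_{k,h}^{(\ell+1)}\bar u_{i,h}\big\|_{a,h}\le\frac{2C_1}{\delta}\Big(1+\frac{\mu_k}{\delta}\Big)^{1/2}H^2\,\big\|\bar u_{i,h}-F_{k,h}^{(\ell)}\bar u_{i,h}\big\|_{a,h}.
\]
\end{corollary}

\subsection{Failure of stability in three dimensions}\label{S52}
The definitions and algebraic identities of Section \ref{S2} carry over to conforming tetrahedral meshes. The counterexample rests on the following observation. A sheet of flat tetrahedra forces the flux density through it to be close to a single polynomial. In space, such sheets can be interlocked so that they enclose a source which no polynomial flux can drain.

\begin{theorem}\label{T3d}
Let $\mathcal T_H$ be any conforming tetrahedral mesh of a bounded Lipschitz polyhedron in $\mathbb R^3$. Fix $r\ge0$ and either choice of WG space. Then there are conforming refinements $\mathcal T_h(\varepsilon)$, $0<\varepsilon<1$, all with the same number of elements, and a function $f\ne0$ that is piecewise constant on each of them, such that
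\begin{equation}\label{blowup}
\|\sigma\|\ge c\,\varepsilon^{-1/2}\qquad\text{for all }\sigma\in X_h\text{ with }\dv\sigma=f.
\end{equation}
Consequently $\bar\lambda_{1,h}\le C\varepsilon$. As $\varepsilon\to0$, the inf-sup constant tends to zero and $\eta_a(W_H)\to\infty$. The constants $c,C>0$ do not depend on $\varepsilon$.
\end{theorem}
\begin{proof}
\emph{The source.} Let $m=r+2$ and $L=3m+3$. After a translation and a dilation, $[0,L]^3$ lies in the interior of one coarse element. For $0\le j\le m$ put
\[
I_j=(3j+1,3j+2),\qquad\omega_j=(-1)^j\binom mj .
\]
Let $\omega=\omega_j$ on $I_j$, and $\omega=0$ elsewhere. An $m$-th difference annihilates polynomials of degree less than $m$. Therefore
\begin{equation}\label{moments}
\int_0^L\omega(t)q(t)\,dt=0,\qquad\forall q\in\mathcal P_{r+1}.
\end{equation}
Set $f=\omega(x_1)\omega(x_2)\omega(x_3)$. It is constant on each \emph{source cube} $I_i\times I_j\times I_l$ and vanishes outside these cubes.

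\emph{The mesh.} Consider the boxes
\[
(0,L)\times I_j\times(3l,3l+1),\qquad(0,L)\times I_j\times(3l+2,3l+3),\qquad0\le j,l\le m .
\]
The \emph{base} of such a box is its face in the plane $x_3=3l+1$ or $x_3=3l+2$, respectively. We call these boxes, and their images under cyclic permutations of the coordinates, \emph{beams}.

Let $J=\bigcup_jI_j$. The three families of beams satisfy, respectively,
\[
x_2\in J,\ x_3\notin J;\qquad x_3\in J,\ x_1\notin J;\qquad x_1\in J,\ x_2\notin J .
\]
Hence the beams are pairwise disjoint, and disjoint from the source cubes. Every face of a source cube lies in the base of exactly one beam.

Cut all coarse elements by the planes $x_i=0,1,\dots,L$ for $i=1,2,3$, and subdivide the resulting polyhedral complex barycentrically. In this refinement, every beam and every source cube is a union of elements.

In the interior of the base of each beam, choose a point $z$ that lies on no line containing an edge of the triangulation of that base. Let $\nu$ be the unit normal of the base pointing into the beam. Replace the elements inside the beam by the cones with apex $z+\varepsilon\nu$ over the triangles of its boundary. The beam is convex and its boundary triangulation is unchanged. We therefore obtain a conforming refinement $\mathcal T_h(\varepsilon)$, whose number of elements does not depend on $\varepsilon$.

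\emph{The flux through one base.} Let $\sigma\in X_h$ with $\dv\sigma=f$, and fix a beam. Choose coordinates in which its base is $\Gamma=(0,L)\times I_j\times\{0\}$ and $\nu=(0,0,1)$. The cones over $\Gamma$ form a pyramid $P_\varepsilon$. It is the image of a fixed triangulated pyramid $P_1$ under $x\mapsto(x_1,x_2,\varepsilon x_3)$. On $P_1$ define
\[
\widehat\sigma(x)=(\varepsilon\sigma_1,\varepsilon\sigma_2,\sigma_3)(x_1,x_2,\varepsilon x_3).
\]
Let $Z$ be the finite-dimensional space of divergence-free fields in $H(\dv,P_1)$ that are piecewise polynomial of degree at most $r+1$. Since $f=0$ in the beam, $\widehat\sigma\in Z$. A change of variables gives
\[
\|(\widehat\sigma_1,\widehat\sigma_2)\|_{P_1}^2\le\varepsilon\|\sigma\|^2 .
\]

Suppose that $\tau\in Z$ has $\tau_1=\tau_2=0$. Then $\tau_3$ is independent of $x_3$ on each element. By the choice of $z$, no interior face of $P_1$ is vertical. Continuity of the normal component therefore forces $\tau_3$ to be one polynomial in $(x_1,x_2)$ on all of $P_1$. By \eqref{moments}, $\int_\Gamma\omega(x_1)\tau_3=0$.

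Thus the linear functional $\tau\mapsto\int_\Gamma\omega(x_1)\tau_3$ on $Z$ vanishes on the kernel of $\tau\mapsto(\tau_1,\tau_2)$. As $Z$ is finite-dimensional and independent of $\varepsilon$, it follows that
\begin{equation}\label{base}
\Big|\int_\Gamma\omega(x_1)\,\sigma\cdot\nu\Big|\le C\|(\widehat\sigma_1,\widehat\sigma_2)\|_{P_1}\le C\sqrt\varepsilon\,\|\sigma\| .
\end{equation}

\emph{Conclusion.} The divergence theorem on the source cubes $Q$ gives
\[
\|f\|^2=(f,\dv\sigma)=\sum_Qf|_Q\int_{\partial Q}\sigma\cdot n .
\]
Group the faces according to the bases that contain them. Each group contributes a factor $\omega_j\omega_l$ times an integral of the form \eqref{base}. Hence $\|f\|^2\le C\sqrt\varepsilon\,\|\sigma\|$. This proves \eqref{blowup}, and shows that the inf-sup constant tends to zero.

By \eqref{flux}, estimate \eqref{blowup} applies to $p_h=-\nabla_wT_hf$. So
\[
\bar\mu_{1,h}\|f\|^2\ge(T_h^0f,f)=\|p_h\|^2\ge c^2/\varepsilon .
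\]
Finally, \eqref{defect} with $S=Q_hW_H$ holds in any dimension. It gives $\eta_a(W_H)^2\ge\bar\mu_{1,h}-\mu_1\to\infty$.
\end{proof}

\section{Concluding remarks}
For the planar Dirichlet problem, the stability of the RT, BDM, Crouzeix--Raviart and associated WG elements does not depend on the quality of the mesh. On simply connected polygons, the only obstruction to convergence of the lowest order WG source problem is the one already present for linear elements. The bound for the convergence rate of the augmented subspace scheme requires no information on the fine mesh beyond nestedness. In three dimensions, some geometric hypothesis is indispensable for stability.

Several questions remain open. The best constant in the Poincar\'e inequality of Corollary \ref{Cpoincare}(iii), written with norms rather than squared norms, lies between the Payne--Weinberger value $d_D/\pi$ and $\sqrt{3/2}\,d_D$. We do not know whether nestedness can be removed from the last assertion of Theorem \ref{Tiff}. Finally, our estimates count outer iterations only. They do not address the cost of solving the linear systems on degenerate meshes.

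\end{document}
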